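\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\title{Sharp Convergence Rates for Bayesian Compressed Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Bayesian compressed regression replaces $p$ predictors by a few random linear combinations and averages the posterior over $s$ such projections. Guhaniyogi and Dunson stated a near parametric convergence rate for one projection, given bounded predictors and coefficients of bounded $\ell_1$ norm. We show that this statement is false and determine the correct rate for every $s$. In their high dimensional regime, the best worst case squared Hellinger rate for linear, logistic and probit regression is of order $\min\{1,\log p/\log(2s)+\sqrt{\log p/n}\}$. Their own projections and coefficient priors attain it, with no condition on collinearity. No other choice of priors, model weights or projections can improve it, even if the projections depend on the design. For linear regression with very large $p$ we also find the leading constant when the first term dominates, and prove that the original method attains the best constant among data independent projections. The rate results extend to $\ell_q$ balls, and the near parametric rate is recovered under sparsity.
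\end{abstract}

\section{Introduction}

Many regression problems have far more predictors than observations. The basic example is
\[
y=X\gamma_0+z,\qquad z\sim N_n(0,I),
\]
where $X$ is $n\times p$ and $p\gg n$. Bayesian variable selection has strong guarantees here (Jiang, 2007), but its posterior is hard to compute. Guhaniyogi and Dunson (2013), hereafter GD, proposed Bayesian compressed regression (BCR) as an alternative. One draws a random $m\times p$ matrix $\Phi$, regresses $y$ on $X\Phi'$, and combines $s$ such regressions by model averaging.

The main theorem of GD concerns $s=1$. It assumes $|x_{ij}|<1$, $\|\gamma_0\|_1<K$, and mild bounds on the norms $\|\Phi x_i\|$. It asserts that the squared Hellinger error is then roughly $m\log p/n$. This cannot hold, because the assumptions do not ensure that the compressed model contains a density near the truth. We give counterexamples in Section 3. Thus it has remained unknown what BCR achieves for bounded predictors and $\ell_1$ bounded coefficients, and whether a different compression would do better.

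We answer both questions. In the regime considered by GD, the optimal worst case rate is given by
\begin{equation}\label{eq:intro}
\epsilon_n^2\asymp\min\left\{1,\ \frac{\log p}{\log (2s)}+\sqrt{\frac{\log p}{n}}\right\}.
\end{equation}
Above the statistical limit, a small error $\epsilon$ therefore costs $s=p^{\Theta(1/\epsilon^2)}$ projections. The upper bound holds for the random matrices of GD. The lower bound holds for all projections chosen without the response. For linear regression with $\log n\ll\log p\ll\log s\ll\sqrt{n\log p}$, we sharpen (\ref{eq:intro}) to
\[
\epsilon_n\sim\frac K2\sqrt{\frac{\log p}{\log s}},
\]
and show that no data independent projections achieve a smaller constant.

Bounds of the form given by GD have since been stated for targeted projections (Mukhopadhyay and Dunson, 2020) and tensor projections (Casarin et al., 2025). Our lower bounds cover tensor projections. They do not cover targeted projections, which use the response. There is also a frequentist theory of compressed least squares (Maillard and Munos, 2009; Kab\'an, 2014; Thanei et al., 2017). Slawski (2017, 2018) observed that its early bounds are often uninformative and obtained better ones under spectral decay of the design. The closest work on ensembles is Reeve and Kab\'an (2021), who prove near minimax regression rates, again under spectral decay. Their bound contains the expected approximation error of a single projection, which can be of order one in our setting. To our knowledge, the dependence on $s$ in (\ref{eq:intro}) has not been determined before.

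The last term in (\ref{eq:intro}) is the known minimax rate. It can be attained by methods that average over subsets of the predictors; see Raskutti et al. (2011), Rigollet and Tsybakov (2011) and Gao et al. (2020). Our upper bounds use Maurey's empirical method (Pisier, 1981). They also use the idea, familiar from random subspace ensembles (Tian and Feng, 2021), that enough draws will hit any small set of variables. Approximation by a collection of subspaces was studied by Temlyakov (1998) and Petrova and Wojtaszczyk (2022), who bound its error through metric entropy. That route pays for the dimension $m$ at least linearly, whereas our lower bound involves only $\log(p/m)$. To handle the Hellinger distance we adapt the sign pattern argument used for matrix rigidity (Alon et al., 1985; Alman and Williams, 2017; Malykhin, 2022).

Section 2 describes the method. Section 3 states the convergence results, and Section 4 discusses their scope. Proofs are in the Appendix.

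\section{The Compressed Regression Approach}

\subsection{Random projection of the predictors}

Let $g_t$ be the $N(t,1)$ density, or the Bernoulli density with logit or probit link and linear predictor $t$. Given $\Phi$, the fitted model has independent responses
\[
y_i\sim g_{u_i},\qquad u=X\Phi'\beta,\qquad\beta\in\R^m .
\]
We generate $\Phi$ as GD do. Draw $\psi\sim U(0.1,1)$. Fill an $m\times p$ matrix $\tilde\Phi$ with independent entries equal to $-\psi^{-1/2}$, $0$ and $\psi^{-1/2}$ with probabilities $\psi^2$, $2\psi(1-\psi)$ and $(1-\psi)^2$. Then orthonormalize the rows. If they are linearly dependent, complete them to $m$ orthonormal rows in any way that does not use the data.

The prior on $\beta$ is either of the two analyzed by GD. The first is $N(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[B_1/\log m,\,Bm^v]$ for positive constants $B_1,B,v$. The second has independent double exponential $DE(1)$ coordinates.

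\subsection{Averaging over projections}

Draw $\Phi_1,\ldots,\Phi_s$ independently, each with its own $\psi$, and give model $l$ prior probability $w_l$. We consider the equal weights $w_l=1/s$ of GD, and also the decreasing weights $w_l\propto1/\{l(l+1)\}$. Put
\[
\omega=\log s\ \text{ for equal weights},\qquad \omega=0\ \text{ for decreasing weights}.
\]
We write $\pi$ for the prior on $(l,\beta)$ and $\pi[\,\cdot\mid y]$ for the posterior.

Our upper bounds exploit the randomness of $\psi$. With probability of order $1/p$, the quantity $1-\psi$ is of order $1/p$. The rows of $\tilde\Phi$ are then almost constant, so their differences are sparse. A long list of these projections therefore contains models with any prescribed sparse directions.

\section{Convergence Rates of the Fitted Densities}

\subsection{Notation and Framework}

A design is a matrix $X$ with $|x_{ij}|\le1$. The true density $f_0$ has linear predictor $u_0=X\gamma_0$, where $\|\gamma_0\|_q\le K$ for fixed $K>0$ and $q\in(0,1]$. The case $q=1$ is that of GD. As in their paper, distance is measured under the empirical distribution of the predictors. If $f$ has linear predictor $u$, then
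\[
d(f,f_0)^2=\frac1n\sum_{i=1}^nh^2(u_i,u_{0i}),\qquad h^2(t,t')=\int(\sqrt{g_t}-\sqrt{g_{t'}})^2 .
\]
We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_n=\|u\|/\sqrt n$. Constants $c,C$ may depend on $K$, $q$ and the constants in the prior. The conclusion sought by GD is
\begin{equation}\label{eq:goal}
E_{f_0}\,\pi[d(f,f_0)>4\epsilon\mid y]\le4e^{-n\epsilon^2/2}.
\end{equation}

Their Theorems 3.1 and 3.2 (we refer throughout to the arXiv version) fail in the following example. Take linear regression with $p=n$, $m=2$, $\Sigma=I$ and $\epsilon=n^{-1/4}$. Let
\[
x_i=\tfrac12(1,1,(-1)^i,0,\ldots,0)',\qquad\gamma_0=e_3,
\]
and let $\Phi$ select the first two coordinates. Then $\|\Phi x_i\|^2=1/2$, and conditions (i)--(iii) of both theorems hold. Yet every fitted linear predictor is constant in $i$, while the true one alternates between $-1/2$ and $1/2$. Hence $d(f,f_0)$ is bounded away from zero over the whole model.

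The gap is in the prior mass condition. GD bound the prior probability that $(\Phi x_i)'\beta$ is near $x_i'\gamma_0$ for each $i$ separately, but the argument needs one $\beta$ that fits the design points together. Corollary \ref{cor:false} shows that drawing $\Phi$ at random does not repair the theorems.

\subsection{Main Results}

The first result gives (\ref{eq:goal}) for the model averaged posterior.

\begin{theorem}\label{thm:upper}
Let $2\le m\le n\le p$, and consider the method of Section 2 for linear, logistic or probit regression. There is an event $\Omega$ of probability at least $1-e^{-p}$, depending only on the projections, with the following property. On $\Omega$, for every design and every $\gamma_0$ with $\|\gamma_0\|_q\le K$, inequality (\ref{eq:goal}) holds in each of these cases.
\begin{enumerate}
\item[(i)] $m\ge\log_2n+5$ and
\[
\epsilon^2\ge C\left\{\left(\frac{\log p}{\log(2s)}\right)^{2/q-1}+\left(\frac{\log p}n\right)^{1-q/2}+\frac{m\log p+\omega}n\right\}.
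\]
\item[(ii)] For some integer $1\le k<m$, we have $s\ge(32p)^{k+2}$ and
\[
\epsilon^2\ge C\left\{\tau_k^2+\frac{m\log p+\omega}n\right\},
\]
where $\tau_k$ is the sum of all but the $k$ largest of the $|\gamma_{0j}|$.
\end{enumerate}
\end{theorem}

There is no condition on $\|\Phi x_i\|$ or on the spectrum of $X$. One draw of the projections serves all designs and coefficients, and the method does not use $K$ or $q$. For large $n$, the bound on $m$ is met by $\lceil2\log p\rceil$, the smallest dimension that GD use in practice. With decreasing weights, part (ii) gives the near parametric rate $\epsilon^2\asymp m\log p/n$ whenever $\tau_k^2\le m\log p/n$.

The next result shows that the first two terms in (i) are unavoidable, even for a typical design with independent predictors.

\begin{theorem}\label{thm:lower}
There are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $n\le p\le e^{cn}$. With probability at least $1-e^{-n}$, a design with independent $U(-1,1)$ entries has properties (i)--(iii) below for all $s\ge1$ and $1\le m\le cn$. Put
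\[
r^2=\min\left\{1,\ \left(\frac{\log(p/m)}{\log(2s)}\right)^{2/q-1}+\left(\frac{\log p}n\right)^{1-q/2}\right\}.
\]
Let $\Phi_1,\ldots,\Phi_s$ be any matrices with at most $m$ rows. The matrices and the priors may be randomized and may depend on $X$, but not on $y$. Expectations include this randomization.
\begin{enumerate}
\item[(i)] For linear, logistic or probit regression, let $\pi[\,\cdot\mid y]$ be any data dependent probability measure on the union of the $s$ models. Then for some $\gamma_0$ with $\|\gamma_0\|_q\le K$,
\[
E_{f_0}\,\pi[d(f,f_0)\le cr\mid y]\le1/4 .
\]
\item[(ii)] For linear regression, let $\hat u_l$ be the least squares fit in model $l$, or its posterior mean under a centered Gaussian prior. Let $\hat u$ be any convex combination of the $\hat u_l$, with weights that may depend on $y$. Then $P_{f_0}(\|\hat u-u_0\|_n\le cr)\le1/4$ for some such $\gamma_0$.
\item[(iii)] For linear regression, let $\pi[\,\cdot\mid y]$ be any mixture of the $s$ posteriors under centered Gaussian priors. Then the conclusion of (i) holds with no bound on the number of rows, if $\log(p/m)$ is replaced by $\log(ep/n)$ in $r$.
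\end{enumerate}
\end{theorem}

Part (ii) covers the point predictions from Bayesian model averaging, simple averaging and stacking with convex weights. Part (iii) applies to every prior that is a mixture of $s$ centered Gaussians, whether or not it compresses the predictors. For a single Gaussian prior, related lower bounds are due to Agapiou and Wang (2021) and Giordano et al. (2022).

We next identify the leading constant in the range where the number of projections limits the accuracy.

\begin{theorem}\label{thm:constant}
Consider linear regression with $q=1$. Suppose that, as $n\to\infty$,
\[
\log n=o(\log p),\qquad\log p=o(\log s),\qquad\log s=o(\sqrt{n\log p}).
\]
Put $\epsilon_*=(K/2)\sqrt{\log p/\log s}$ and fix $\eta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\log_2n+5\le m=o(n/\log s)$, then on $\Omega$ the method of Section 2, with either choice of weights, satisfies
\[
\sup_X\ \sup_{\|\gamma_0\|_1\le K}E_{f_0}\,\pi[d(f,f_0)>(1+\eta)\epsilon_*\mid y]\to0 .
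\]
\item[(ii)] Let $\Phi_1,\ldots,\Phi_s$ have at most $m=o(n)$ rows and any joint distribution that does not depend on the data. There are designs and coefficients with $\|\gamma_0\|_1\le K$ for which, with probability tending to one, every density in every model has $d(f,f_0)\ge(1-\eta)\epsilon_*$.
\end{enumerate}
\end{theorem}

The two corollaries below specialize these results to the setting of GD.

\begin{corollary}\label{cor:rate}
Suppose that $p\ge n$, that $\log p=O(n^\zeta)$ for some $\zeta<1$, and that $\log_2n+5\le m\le(\log n)^{O(1)}$. For all large $n$ and every $s$, BCR with decreasing weights satisfies (\ref{eq:goal}) on $\Omega$ with
\[
\epsilon^2=C\min\left\{1,\ \left(\frac{\log p}{\log(2s)}\right)^{2/q-1}+\left(\frac{\log p}n\right)^{1-q/2}\right\}.
\]
So does BCR with equal weights if $\log s=O(n^{q/2}(\log p)^{1-q/2})$. No posterior based on $s$ projections with $m$ rows, chosen without the response, has a worst case rate of smaller order. In particular, uniform consistency is possible if and only if $\log s/\log p\to\infty$.
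\end{corollary}

\begin{corollary}\label{cor:false}
Let $p=n$ and $m=\lceil2\log_2n\rceil$, and let $\Phi$ be any random matrix with $m$ orthonormal rows, drawn independently of the data. There are designs with $|x_{ij}|<1$ and coordinate vectors $\gamma_0$ such that, with probability tending to one,
\[
1/4\le\|\Phi x_i\|\le\sqrt n\ \text{ for all }i,\qquad\text{and}\qquad\inf_\beta d(f,f_0)\ge c .
\]
On this event, for large $n$, conditions (i)--(iii) of Theorems 3.1 and 3.2 of GD hold with $\Sigma=I$ and $\epsilon=n^{-1/4}$, while the left side of (\ref{eq:goal}) equals one.
\end{corollary}

\section{Discussion}

For bounded predictors and $\ell_1$ bounded coefficients, the worst case accuracy of BCR is governed by the number of projections. The method makes optimal use of that number. However, no polynomial number of projections gives uniform consistency in the regime of Corollary \ref{cor:rate}. Guarantees for small $s$ must come from further structure, such as spectral decay, or from projections that use the response.

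Some questions remain. The constant in Theorem \ref{thm:constant} is proved only for linear regression and data independent projections. For projections that depend on the design we have determined only the order. We do not know whether the term $(\log s)/n$ is needed under equal weights when $s$ is very large. Finally, like the theory of GD, ours assumes a known error variance and measures error at the observed design points.

\section*{References}
\begin{description}\setlength{\itemsep}{0pt}
\item Agapiou, S., and Wang, S. ``Laplace priors and spatial inhomogeneity in Bayesian inverse problems.'' arXiv:2112.05679, 2021.
\item Alman, J., and Williams, R. ``Probabilistic rank and matrix rigidity.'' \emph{STOC}, 2017.
\item Alon, N., Frankl, P., and R\"odl, V. ``Geometrical realization of set systems and probabilistic communication complexity.'' \emph{FOCS}, 1985.
\item Ball, K. ``Volumes of sections of cubes and related problems.'' \emph{Lecture Notes in Mathematics}, 1376:251--260, 1989.
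\item Boucheron, S., Lugosi, G., and Massart, P. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\item Casarin, R., Craiu, R., and Wang, Q. ``Compressed Bayesian tensor regression.'' arXiv:2510.01861, 2025.
\item Gao, C., van der Vaart, A.W., and Zhou, H.H. ``A general framework for Bayes structured linear models.'' \emph{Annals of Statistics}, 48:2848--2878, 2020.
\item Ghosal, S., Ghosh, J.K., and van der Vaart, A.W. ``Convergence rates of posterior distributions.'' \emph{Annals of Statistics}, 28:500--531, 2000.
\item Giordano, M., Ray, K., and Schmidt-Hieber, J. ``On the inability of Gaussian process regression to optimally learn compositional functions.'' arXiv:2205.07764, 2022.
\item Goldberg, P.W., and Jerrum, M.R. ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers.'' \emph{Machine Learning}, 18:131--148, 1995.
\item Guhaniyogi, R., and Dunson, D.B. ``Bayesian compressed regression.'' arXiv:1303.0642, 2013. Journal version: \emph{Journal of the American Statistical Association}, 110:1500--1514, 2015.
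\item Jiang, W. ``Bayesian variable selection for high dimensional generalized linear models: convergence rates of the fitted densities.'' \emph{Annals of Statistics}, 35:1487--1511, 2007.
\item Kab\'an, A. ``New bounds on compressive linear least squares regression.'' \emph{AISTATS}, 2014.
\item Maillard, O., and Munos, R. ``Compressed least-squares regression.'' \emph{NIPS}, 2009.
\item Malykhin, Y. ``Widths and rigidity.'' arXiv:2205.03453, 2022.
\item Mukhopadhyay, M., and Dunson, D.B. ``Targeted random projection for prediction from high-dimensional features.'' \emph{Journal of the American Statistical Association}, 115, 2020.
\item Petrova, G., and Wojtaszczyk, P. ``On the entropy numbers and the Kolmogorov widths.'' arXiv:2203.00605, 2022.
\item Pisier, G. ``Remarques sur un r\'esultat non publi\'e de B. Maurey.'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1981.
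\item Raskutti, G., Wainwright, M.J., and Yu, B. ``Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls.'' \emph{IEEE Transactions on Information Theory}, 57:6976--6994, 2011.
\item Reeve, H.W.J., and Kab\'an, A. ``Statistical optimality conditions for compressive ensembles.'' arXiv:2106.01092, 2021.
\item Rigollet, P., and Tsybakov, A. ``Exponential screening and optimal rates of sparse estimation.'' \emph{Annals of Statistics}, 39:731--771, 2011.
\item Slawski, M. ``Compressed least squares regression revisited.'' \emph{AISTATS}, 2017.
\item Slawski, M. ``On principal components regression, random projections, and column subsampling.'' \emph{Electronic Journal of Statistics}, 12, 2018.
\item Temlyakov, V.N. ``Nonlinear Kolmogorov widths.'' \emph{Mathematical Notes}, 63:785--795, 1998.
\item Thanei, G.-A., Heinze, C., and Meinshausen, N. ``Random projections for large-scale regression.'' arXiv:1701.05325, 2017.
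\item Tian, Y., and Feng, Y. ``RaSE: Random subspace ensemble classification.'' \emph{Journal of Machine Learning Research}, 22, 2021.
\item Warren, H.E. ``Lower bounds for approximation by nonlinear manifolds.'' \emph{Transactions of the American Mathematical Society}, 133:167--178, 1968.
\end{description}

\section{Appendix}

Besides standard inequalities found in Boucheron et al. (2013), we use two published results.

\emph{Ball's inequality} (Ball, 1989). Every section of a unit cube by an affine subspace of codimension $j$ has volume at most $2^{j/2}$. Hence the orthogonal projection of a uniform point of $[-1,1]^p$ onto a subspace of dimension $j$ has density at most $2^{-j/2}$.

\emph{Warren's bound} (Warren, 1968, in the form given by Goldberg and Jerrum, 1995). If $N\ge\nu$, then $N$ real polynomials of degree at most two in $\nu$ variables have at most $(16eN/\nu)^\nu$ sign patterns in $\{-1,0,1\}^N$.

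All three response families satisfy
\begin{align}
\int g_t^2/g_{t'}&\le e^{(t-t')^2}&&\text{for all }t,t',\label{eq:F1}\\
h^2(t,t')&\ge c\min\{1,(t-t')^2\}&&\text{for all }t\text{ and }|t'|\le K.\label{eq:F2}
\end{align}
For the normal family, (\ref{eq:F1}) is an equality and $h^2=2(1-e^{-(t-t')^2/8})$. A probit response is a function of a normal one, so (\ref{eq:F1}) follows by data processing. For the logit, the logarithm of the integral is $\Lambda(2t-t')-2\Lambda(t)+\Lambda(t')$, where $\Lambda(t)=\log(1+e^t)$ has $\Lambda''\le1/4$. For both binary families, $h$ is at least the absolute difference of the success probabilities. The inverse link is increasing, with derivative bounded below on $[-K-1,K+1]$, which gives (\ref{eq:F2}). By Jensen's inequality, (\ref{eq:F1}) also bounds the Kullback--Leibler divergence by $(t-t')^2$.

We begin with four propositions. The first follows the testing argument of Ghosal et al. (2000). For $s=1$ it supplies the approximation condition missing from the theorems of GD.

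\begin{proposition}\label{prop:oracle}
Let $2\le m\le n\le p$. Fix matrices $\Phi_1,\ldots,\Phi_s$ with $m$ orthonormal rows, and use the priors and weights of Section 2. If $\gamma$ lies in the row space of $\Phi_{l_0}$ and $\|\gamma\|\le3K$, then (\ref{eq:goal}) holds whenever
\[
n\epsilon^2\ge C\{\|X(\gamma-\gamma_0)\|^2+m\log p+\log l_0+\omega\}.
\]
\end{proposition}

\begin{proof}
Put $T=n\epsilon^2$. Since $d\le\sqrt2$, we may assume $T\le n/8$. Taking $C$ large ensures $T\ge4$. Let $P_u$ be the law of $y$ under linear predictor $u$, and let $L_u=dP_u/dP_{u_0}$.

For some constant $C_0$, both priors have density at least $p^{-C_0m}$ on $\{\|\beta\|\le3K+1\}$ and give mass at most $e^{-p}$ to $\{\|\beta\|>p^{C_0}\}$. Indeed, on that ball the two densities are at least
\[
(2\pi Bm^v)^{-m/2}m^{-(3K+1)^2/(2B_1)}\qquad\text{and}\qquad2^{-m}e^{-(3K+1)\sqrt m}.
\]
Except with probability $e^{-p}$, the norm $\|\beta\|$ is at most $\sqrt{Bm^v}(\sqrt m+\sqrt{2p})$ under the first prior and $2p\sqrt m$ under the second. Also $\|X\|_{\rm op}\le\sqrt{np}\le p$, so moving $\beta$ by $1/p$ moves $u$ by at most $1$.

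\emph{Prior mass.} The set $U=\{l=l_0,\ \|\beta-\Phi_{l_0}\gamma\|\le1/p\}$ contains a cube of side $p^{-2}$. Therefore
\begin{equation}\label{eq:mass}
\pi(U)\ge w_{l_0}p^{-(C_0+2)m},\qquad\|u-u_0\|\le\|X(\gamma-\gamma_0)\|+1\ \text{ on }U.
\end{equation}
For large $C$ this gives $\pi(U)\ge e^{-T/4}$, and $\|u-u_0\|^2\le T/4$ on $U$. Let $D=\int L_u\,d\pi$. By Jensen's inequality and (\ref{eq:F1}),
\[
E_{f_0}D^{-1}\le\pi(U)^{-2}\int_UE_{f_0}L_u^{-1}\,d\pi\le e^{T/2}.
\]
Hence $P_{u_0}(D<e^{-T})\le e^{-T/2}$.

\emph{Sieve.} Let $\mathcal P=\{l\le e^{2T},\ \|\beta\|\le p^{C_0}\}$. Under equal weights there is no index $l>e^{2T}$. Under decreasing weights such indices have total mass at most $2e^{-2T}$. Thus $\pi(\mathcal P^c)\le3e^{-2T}$.

\emph{Tests.} In each model choose a maximal $1/p$-separated subset of $\mathcal P\cap\{d>4\epsilon\}$. The total number of points is at most $e^{2T}(3p^{C_0+1})^m\le e^{3T}$. If $\bar u$ is the linear predictor at one of them, the Hellinger affinity between $P_{\bar u}$ and $P_{u_0}$ is
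\[
\prod_i\{1-h^2(\bar u_i,u_{0i})/2\}\le e^{-8T}.
\]
This bounds both errors of the test $1\{L_{\bar u}>1\}$. Let $\phi$ be the maximum of these tests, so that $P_{u_0}\phi\le e^{-5T}$. Every $u$ arising from $\mathcal P\cap\{d>4\epsilon\}$ is within distance $1$ of some $\bar u$. By Cauchy--Schwarz and (\ref{eq:F1}), $P_u(1-\phi)\le(e\cdot e^{-8T})^{1/2}\le2e^{-4T}$. Fubini's theorem now gives
\[
E_{f_0}\pi[d>4\epsilon\mid y]\le e^{-T/2}+e^{-5T}+e^T(2e^{-4T}+3e^{-2T})\le4e^{-T/2}.\qedhere
\]
\end{proof}

Let $\mathcal G_k$ consist of the vectors $\sum_{t=1}^R\alpha_t\one_{S_t}$ in $\R^p$, where $R\le m-1$, the $\alpha_t$ are real, and the $S_t$ are nonempty sets with $\sum_t|S_t|\le k$. The sets may overlap. Put $s_k=(32p)^{k+2}$.

\begin{proposition}\label{prop:library}
Let $2\le m\le p$ and draw the projections as in Section 2. Let $\Omega$ be the event that, for every $k\ge1$ with $s_k\le s$, each vector in $\mathcal G_k$ lies in the row space of some $\Phi_l$ with $l\le s_k$. Then $P(\Omega)\ge1-e^{-p}$.
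\end{proposition}

\begin{proof}
Put $\vartheta=1-\psi$. Given $\psi$, the entries of $\sqrt\psi\,\tilde\Phi+\one\one'$ are independent Binomial$(2,\vartheta)$ variables. Fix $S_1,\ldots,S_R$ of total size $k'\le k$, and note that $R\le k$. Suppose the first row of this matrix is zero and the next $R$ rows are $\one_{S_1},\ldots,\one_{S_R}$. Subtracting the first row of $\tilde\Phi$ from the others shows that each $\one_{S_t}$ is in its row space.

Given $\vartheta\in[1/(2p),1/p]$, this event has probability at least
\[
(2\vartheta)^{k'}(1-\vartheta)^{2(R+1)p}\ge p^{-k}16^{-(k+1)},
\]
because $(1-1/p)^p\ge1/4$. Its unconditional probability is therefore at least $\frac12(16p)^{-(k+1)}$. It fails in all of the first $s_k$ draws with probability at most $\exp(-32p\,2^k)$. There are at most $2^{kp}$ lists of sets, and $\sum_{k\ge1}2^{kp}\exp(-32p\,2^k)\le e^{-p}$.
\end{proof}

The lower bounds use a random sparse vector. For $k\le p$, fix $k$ disjoint blocks of $\lfloor p/k\rfloor$ indices. Choose $J_t$ uniformly from block $t$, independently, and put
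\begin{equation}\label{eq:b}
b=k^{-1/2}\sum_{t=1}^ke_{J_t}.
\end{equation}

\begin{proposition}\label{prop:sparse}
There is an absolute constant $C_1$ such that every subspace $W\subset\R^p$ of dimension at most $M$ satisfies
\[
P\{\dist(b,W)\le1/2\}\le\{C_1(M+k)/p\}^{k/1024}.
\]
\end{proposition}

\begin{proof}
For a fixed set $D$, the number of $J_t$ in $D$ is a sum of independent Bernoulli variables with total mean at most $2k|D|/p$. By Chernoff's bound, it is at least $x>0$ with probability at most
\begin{equation}\label{eq:chernoff}
\{2ek|D|/(px)\}^x .
\end{equation}
The same holds for any subcollection of the $J_t$.

Let $Q$ be the orthogonal projector onto $W$. If $\dist(b,W)\le1/2$, then $\sum_{t,t'}Q_{J_tJ_{t'}}\ge3k/4$. So either the diagonal terms sum to at least $k/2$, or the remaining terms sum to at least $k/4$.

In the first case at least $k/4$ of the $J_t$ lie in $\{j:Q_{jj}>1/4\}$, a set of size at most $4M$. By (\ref{eq:chernoff}) this has probability at most $(32eM/p)^{k/4}$.

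In the second case, averaging over all $I\subset\{1,\ldots,k\}$ shows that some $I$ satisfies
\[
\sum_{t\in I}w_{J_t}\ge k/16,\qquad\text{where }w=Q\sum_{t\notin I}e_{J_t}.
\]
Fix $I$ and condition on $(J_t)_{t\notin I}$. Since $\|w\|^2\le k$, the set $D=\{j:w_j>1/32\}$ has size at most $1024k$. If $N$ of the indices $(J_t)_{t\in I}$ lie in $D$, Cauchy--Schwarz gives $k/16\le k/32+\sqrt{Nk}$. Thus $N\ge k/1024$. By (\ref{eq:chernoff}) and a union bound over $I$, the second case has probability at most $2^k(2^{21}ek/p)^{k/1024}$. Adding the two bounds and taking $C_1$ large proves the claim.
\end{proof}

The Hellinger distance is insensitive to large errors at a few design points. We therefore need a version of Proposition \ref{prop:sparse} for the metric
\[
\rho(u,u')=\left\{\frac1n\sum_{i=1}^n\min(1,(u_i-u_i')^2)\right\}^{1/2}.
\]
Put $\delta=10^{-5}$. Say that a subspace $V\subset\R^n$ \emph{captures} $b$ if $\rho(u,Xb)\le\delta$ for some $u\in V$.

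\begin{proposition}\label{prop:design}
There is an absolute constant $c_1\in(0,1/e)$ such that the following holds for large $n$ and $p\ge n$. With probability at least $1-e^{-n}$, a design with independent $U(-1,1)$ entries has this property. For all $k\le\min(n/\log p,\,p^{2/3})$, all $1\le m\le c_1n$ and all subspaces $V$ of dimension at most $m$, the vector (\ref{eq:b}) satisfies
\[
\|Xb\|_n\le4,\qquad P(V\text{ captures }b\mid X)\le(m/p)^{c_1k}.
\]
\end{proposition}

\begin{proof}
Let $\mathcal B$ be the set of unit vectors $\one_S/\sqrt{|S|}$ with $1\le|S|\le n/\log p$. Then $|\mathcal B|\le e^n$. For a unit vector $b$, Hoeffding's lemma shows that $x_i'b$ is sub-Gaussian with variance factor one, so $E\exp\{(x_i'b)^2/4\}\le\sqrt2$. Hence $\|Xb\|_n\le4$ on $\mathcal B$, except with probability $e^n2^{n/2}e^{-4n}\le e^{-2n}$.

Call $b_1,\ldots,b_M$ \emph{separated} if each is at distance at least $1/2$ from the span of its predecessors. Let $L$ be a large absolute integer, to be chosen below, and let $M=Lm\le n$. We bound the probability that the norm bound holds and some subspace of dimension at most $m$ captures $M$ separated elements of $\mathcal B$.

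On this event put $Z=X[b_1,\ldots,b_M]$. There is a matrix $U$ of rank at most $m$ with
\[
\sum_{i,t}\min\{1,(Z_{it}-U_{it})^2\}\le nM\delta^2.
\]
At most $nM/4$ entries have $|Z_{it}-U_{it}|>2\delta$, and at most $nM/4$ have $|Z_{it}|>8$. So there is a set $\mathcal E$ of at least $nM/2$ entries on which $|Z_{it}-U_{it}|\le2\delta$ and $|U_{it}|<9$.

Factor $U$ as the product of an $n\times m$ and an $m\times M$ matrix. The quantities $U_{it}-j\delta$, for integers $|j|\le9/\delta$, are $(18/\delta+1)nM$ quadratic polynomials in $\nu=m(n+M)$ variables. Here $nM/L\le\nu\le2nM/L$. By Warren's bound, their number of sign patterns is at most
\[
(304eL/\delta)^{2nM/L}\le2^{nM}
\]
once $L$ is large. A sign pattern confines each $Z_{it}$ with $(i,t)\in\mathcal E$ to a specified interval of length $5\delta$.

Now fix the vectors $b_t$, the set $\mathcal E$ and the pattern. Any $j$ of the vectors span a parallelepiped of volume at least $2^{-j}$. By Ball's inequality, the corresponding $j$ entries in a row of $Z$ have joint density at most $2^{-j/2}2^j=2^{j/2}$. The rows are independent. So all entries in $\mathcal E$ fall in their intervals with probability at most $(8\delta)^{nM/2}$. Summing over vectors, sets and patterns gives
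\[
e^{nM}2^{nM}2^{nM}(8\delta)^{nM/2}\le e^{-2nM}.
\]
The sum of these bounds over $m$ is at most $e^{-2n}$. The total exceptional probability is thus at most $e^{-n}$.

Fix a design outside the exceptional set, and a subspace $V$ of dimension at most $m\le n/L$. Choose a maximal separated sequence among the elements of $\mathcal B$ captured by $V$. Its span $W$ has dimension less than $Lm$, and every captured element is within $1/2$ of $W$. Apply Proposition \ref{prop:sparse} to $W$. For small $c_1$ and large $n$, the restrictions on $m$ and $k$ give $C_1(Lm+k)/p\le(m/p)^{1/4}$. The result follows with $c_1\le1/4096$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Take $\Omega$ from Proposition \ref{prop:library}. For (ii), let $\gamma$ retain the $k$ entries of $\gamma_0$ that are largest in absolute value. Then $\gamma\in\mathcal G_k$, $\|\gamma\|\le K$ and $\|X(\gamma-\gamma_0)\|_n\le\tau_k$. Since $\log s_k\le Cm\log p$, Proposition \ref{prop:oracle} applies.

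For (i) we use the following observation.
\begin{quote}
$(*)$ Suppose $\gamma_j=\pm\Delta N_j$, where the integers $0\le N_j\le2\sqrt n$ have at most $k$ ones in total in their binary expansions. If $m\ge\log_2n+5$, then $\gamma\in\mathcal G_k$.
\end{quote}
To see this, take one set for each sign and each binary digit. There are at most $\frac12\log_2n+2$ digits, and hence at most $m-1$ sets.

Put
\[
\kappa=\min\left\{\frac{q\log(2s)}{50\log p},\ \left(\frac n{\log p}\right)^{q/2}\right\}.
\]
If $\kappa<1$, then $4\epsilon\ge\sqrt2$ for large $C$ and there is nothing to prove. Otherwise let $\Delta=K\kappa^{-1/q}$ and $t_j=|\gamma_{0j}|/\Delta$, so that $\sum_jt_j^q\le\kappa$. Choose independent $N_j\in\{\lfloor t_j\rfloor,\lceil t_j\rceil\}$ with mean $t_j$, and put $\gamma_j=\Delta\sgn(\gamma_{0j})N_j$. Then $N_j\le\lceil\kappa^{1/q}\rceil\le2\sqrt n$.

The variance of $N_j$ is at most $\min(t_j,1)\le t_j^q$. So both $\|\gamma-\gamma_0\|^2$ and $\|X(\gamma-\gamma_0)\|_n^2$ have mean at most $K^2\kappa^{1-2/q}$. The integer $N_j$ has at most $\log_2(1+N_j)$ binary ones. By Jensen's inequality and $\log(1+t)\le t^q/q$, the expected total number of ones is at most $\kappa/(q\log2)$.

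By Markov's inequality, some realization has all three quantities at most four times these bounds. With $k=\lfloor6\kappa/q\rfloor$, it satisfies
\[
\gamma\in\mathcal G_k,\qquad\|\gamma\|\le3K,\qquad\|X(\gamma-\gamma_0)\|_n^2\le4K^2\kappa^{1-2/q}.
\]
Moreover,
\[
\log(2s_k)\le(6k+13)\log p\le49(\kappa/q)\log p\le\log(2s).
\]
On $\Omega$, therefore, $\gamma$ lies in the row space of some $\Phi_{l_0}$ with $\log l_0\le C\kappa\log p\le Cn(\log p/n)^{1-q/2}$. Proposition \ref{prop:oracle} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Fix a design as in Proposition \ref{prop:design} and let $m\le c_1n$. For (iii) set $m=\lfloor c_1n\rfloor$, so that $\log(p/m)\ge\log(ep/n)$. Put
\[
\eta=\min\{\delta^2/8,\ c_1/(2K^2)\}.
\]
We shall choose $A_2\ge1$ large, then $A_1\ge1$ large, and finally $c$ small and $n_0$ large. Define
\[
k_1=\left\lceil\frac{A_1\log(2s)}{\log(p/m)}\right\rceil,\quad
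k_2=\left\lceil A_2\left(\frac n{\log p}\right)^{q/2}\right\rceil,\quad
k=\min(k_1,k_2),\quad a=Kk^{1/2-1/q}.
\]
Since $k\le2A_2\sqrt{n/\log p}$, Proposition \ref{prop:design} applies to $k$. Also $a\le K$, and $a/r$ is bounded below by a positive constant depending only on $K,q,A_1,A_2$.

Let $\gamma_0=ab$, with $b$ as in (\ref{eq:b}) and independent of the randomization in the method. Then $\|\gamma_0\|_q=K$ and $\|u_0\|\le4a\sqrt n$. It suffices to prove each bound on average over $b$. By (\ref{eq:F2}), there are constants $c_2,c_3>0$ such that
\begin{equation}\label{eq:compare}
d(f,f_0)\ge c_2\,\rho(u,u_0)\ge c_3\,a\,\rho(u/a,Xb).
\end{equation}
We also have $\|u-u_0\|_n\ge a\,\rho(u/a,Xb)$.

\emph{Case 1: $k=k_2$.} Let $\hat u$ be any randomized estimator, for example a draw from $\pi[\,\cdot\mid y]$. Let $G$ be the event $\rho(\hat u/a,Xb)\le\delta$. Consider the reference law under which $y$ has linear predictor zero and is independent of $b$. Under this law $G$ has probability at most $p^{-c_1k}$, by Proposition \ref{prop:design} applied to the span of $\hat u$. The Kullback--Leibler divergence of the actual joint law from the reference law is at most $16na^2$. Data processing, as in Fano's inequality, gives
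\[
P(G)\le\frac{16na^2+\log2}{c_1k\log p}\le\frac{16K^2}{c_1A_2^{2/q}}+\frac{\log2}{c_1\log p}\le\frac14 .
\]
This proves all three parts in Case 1.

\emph{Case 2: $k=k_1$.} We have $\log(2s)\le k\log p/A_1$. Since $k\le k_2$, we also have $k\log p\le(2A_2)^{2/q}K^{-2}na^2$. So $na^2\to\infty$ uniformly, and for large $A_1$,
\begin{equation}\label{eq:noise}
\sqrt{2\log(16s)}\le\eta a\sqrt n .
\end{equation}
For any $s$ subspaces $V_l$ of dimension at most $m$ that are independent of $b$,
\begin{equation}\label{eq:capture}
P(\text{some }V_l\text{ captures }b)\le s(m/p)^{c_1k}\le s(2s)^{-c_1A_1}\le1/16 .
\end{equation}
Taking $V_l$ to be the column space of $X\Phi_l'$ and using (\ref{eq:compare}) proves (i).

For (ii), use the same $V_l$ and write $y=u_0+z$. Then $\hat u_l=H_ly$, where $H_l$ is symmetric, has eigenvalues in $[0,1]$, and has range in $V_l$. If no $V_l$ captures $b$, then for every $l$,
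\[
u_0'(I-H_l)u_0\ge\dist(u_0,V_l)^2\ge\delta^2a^2n .
\]
By (\ref{eq:noise}), $\max_lu_0'H_lz\le\eta a\sqrt n\,\|u_0\|$ with probability at least $15/16$. On both events, every convex combination $\hat u$ satisfies
\[
\|u_0-\hat u\|\ge\frac{u_0'(u_0-\hat u)}{\|u_0\|}\ge(\delta^2/4-\eta)a\sqrt n\ge\delta^2a\sqrt n/8 .
\]
This proves (ii).

For (iii), a posterior draw from model $l$ has the form
\[
u=H_lu_0+H_lz+H_l^{1/2}\xi,\qquad\xi\sim N_n(0,I),
\]
where $H_l$ is symmetric, has eigenvalues in $[0,1]$, and does not depend on $y$. We treat two kinds of model separately.

First suppose $\tr H_l\le\eta^2a^2n$. Let $V_l$ be the span of the eigenvectors with eigenvalue above $\eta$. Its dimension is at most $\eta K^2n\le m$, and $\dist(H_lu_0,V_l)\le4\eta a\sqrt n$. By Gaussian concentration and (\ref{eq:noise}), with probability at least $15/16$ we have $\|H_lz\|\le2\eta a\sqrt n$ for all such $l$. Given $y$ and $l$, Markov's inequality gives $\|H_l^{1/2}\xi\|\le4\eta a\sqrt n$ with probability at least $15/16$. Then $u/a$ is within $10\eta\le\delta/2$ of $V_l$ in $\|\cdot\|_n$. Outside the event in (\ref{eq:capture}), it follows that $\rho(u/a,Xb)\ge\delta/2$.

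Next suppose $\tr H_l>\eta^2a^2n$. Given $b$, $y$ and $l$, the variable $F=\sqrt n\,\rho(u,u_0)$ is a $1$-Lipschitz function of $\xi$, so its variance is at most one. Each $u_i$ is normal with variance $\sigma_i^2=(H_l)_{ii}\le1$. It lies at least $\sigma_i/2$ from $u_{0i}$ with probability at least $1/2$. Hence $EF^2\ge\tr H_l/8$. For large $n$, Chebyshev's inequality gives $F\ge\sqrt{\tr H_l}/4$ with probability at least $15/16$. In that case $\rho(u,u_0)\ge\eta a/4$.

A draw from the mixture comes from a model of one of the two kinds. The exceptional probabilities total at most $3/16$, and (\ref{eq:compare}) proves (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:constant}}]
Put $\lambda=\log s/\log p$. The assumptions give $\lambda\to\infty$, $\lambda=o(\sqrt n)$ and $\log s=o(n)$.

\emph{Part (i).} Let $k$ be the largest integer with $s_k\le s$, so that $k\sim\lambda$. Following Maurey, let $\gamma$ be the average of $k$ independent vectors, each equal to $K\sgn(\gamma_{0j})e_j$ with probability $|\gamma_{0j}|/K$ and to zero with the remaining probability. Then $\|\gamma\|\le K$ and $E\|X(\gamma-\gamma_0)\|^2\le R_n^2$, where $R_n^2=nK^2/k$. Fix a realization with $\|X(\gamma-\gamma_0)\|\le R_n$. The vector $k\gamma/K$ has integer entries and $\ell_1$ norm at most $k$. By $(*)$, $\gamma\in\mathcal G_k$, so on $\Omega$ it lies in the row space of some $\Phi_{l_0}$.

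The assumptions give $m\log p+\log s=o(R_n^2)$. With probability at least $1-1/p$, the projection of $z$ onto the span of $u_0$ and the columns of $X\Phi_l'$ has norm at most
\[
\Gamma=\sqrt{m+1}+\sqrt{2\log(sp)}=o(R_n)
\]
for every $l$. On this event, throughout the union of the models,
\[
\left|\log L_u+\tfrac12\|u-u_0\|^2\right|\le\Gamma\|u-u_0\| .
\]
By (\ref{eq:mass}), $\int L_u\,d\pi\ge\exp\{-R_n^2/2-o(R_n^2)\}$. Where $\|u-u_0\|\ge(1+\eta/2)R_n$, we have $L_u\le\exp\{-(1+\eta/2)^2R_n^2/2+o(R_n^2)\}$. The posterior mass of this region therefore tends to zero, uniformly in $X$ and $\gamma_0$. Finally, $d(f,f_0)\le\|u-u_0\|_n/2$ and $R_n/(2\sqrt n)\sim\epsilon_*$.

\emph{Part (ii).} Fix a small $\alpha\in(0,1/2)$. Independently of the projections, draw a uniform subset $S\subset\{1,\ldots,p\}$ of size $n$ and independent uniform signs $\sigma_{ij}$. Put
\[
x_{ij}=\alpha\,1\{j\in S\}+(1-\alpha)\sigma_{ij},\qquad\gamma_0=K\one_S/n .
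\]
For $v\in\R^p$ define
\[
|v|_S^2=E\{(x_1'v)^2\mid S\}=\alpha^2(\one_S'v)^2+(1-\alpha)^2\|v\|^2 .
\]
We first bound the approximation error in this norm, and then pass to the observed design.

Let $W_l$ be the row space of $\Phi_l$ and $Q_l$ its orthogonal projector. The set $D_l=\{j:\|Q_le_j\|>1/n\}$ has size at most $mn^2\le n^3$, and
\[
\|Q_l\one_S\|\le\sqrt{|S\cap D_l|}+1 .
\]
With $k=\lceil(1+\alpha)\lambda\rceil$, the assumption $\log n=o(\log p)$ gives
\[
P(\max_l|S\cap D_l|\ge k)\le s(n^4/p)^k\to0 .
\]
So with probability tending to one, $\|Q_l\one_S\|\le(1+\alpha)\sqrt\lambda$ for every $l$. Condition on such an $S$ and on the projections, and let $\gamma\in W_l$. If $\one_S'\gamma\le(1-\alpha)K$, then $|\gamma-\gamma_0|_S\ge\alpha^2K$. Otherwise, Cauchy--Schwarz applied to $(Q_l\one_S)'\gamma$ gives
\[
\|\gamma-\gamma_0\|\ge\frac{(1-\alpha)K}{(1+\alpha)\sqrt\lambda}-\frac K{\sqrt n}.
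\]
In both cases, for large $n$,
\begin{equation}\label{eq:population}
|\gamma-\gamma_0|_S\ge\tau:=(1-\alpha)^4K/\sqrt\lambda .
\end{equation}

Let $A^2=3/\alpha$ and $\chi(t)=\min(t^2,A^2)$. If $|v|_S=1$, then $x_1'v$ is a constant plus a Rademacher sum and has second moment one. Its fourth moment is at most $3$, so $E\chi(x_1'v)\ge1-\alpha$. Define
\[
Y_l=\sup\left\{E\chi(x_1'v)-\frac1n\sum_i\chi(x_i'v):\ v\in W_l+\R\gamma_0,\ |v|_S=1\right\}.
\]
The function $\chi$ is $2A$-Lipschitz. Symmetrization, contraction and Cauchy--Schwarz in an orthonormal basis for $|\cdot|_S$ give $EY_l\le4A\sqrt{(m+1)/n}\to0$. For large $n$, the bounded differences inequality then gives
\[
P(\max_lY_l>\alpha)\le s\exp\{-n\alpha^2/(2A^4)\}\to0 .
\]
On the complementary event, take any $\gamma\in W_l$ and put $v=(\gamma-\gamma_0)/|\gamma-\gamma_0|_S$. By (\ref{eq:population}), $\{x_i'(\gamma-\gamma_0)\}^2\ge\tau^2\chi(x_i'v)$. Since $\tau A\to0$, uniformly in $l$ and $\gamma$,
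\[
d(f,f_0)^2\ge\frac2n\sum_i\left(1-e^{-\tau^2\chi(x_i'v)/8}\right)\ge(1-o(1))(1-2\alpha)\frac{\tau^2}4 .
\]
For small $\alpha$ and large $n$, this exceeds $(1-\eta)^2\epsilon_*^2$. By Fubini's theorem, some fixed choice of $S$ and the signs has this property with probability tending to one over the projections.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:rate}}]
For large $n$ we have $m\le(n/\log p)^{q/2}$, so $m\log p/n\le(\log p/n)^{1-q/2}$. The term $\omega/n$ is at most of the same order, and $\log(p/m)\sim\log p$. Apply Theorem \ref{thm:upper}(i), the bound $d\le\sqrt2$, and Theorem \ref{thm:lower}(i).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:false}}]
Independently of $\Phi$, draw a design with independent $U(-1,1)$ entries, and let $\gamma_0=b$ with $k=1$ in (\ref{eq:b}). By Proposition \ref{prop:design} and (\ref{eq:F2}), $\inf_\beta d(f,f_0)\ge c$ except with probability $e^{-n}+(m/n)^{c_1}$. By Ball's inequality, $\Phi x_i$ has density at most one given $\Phi$. Hence
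\[
P(\min_i\|\Phi x_i\|<1/4)\le n2^{-m}\le1/n .
\]
Also $\|\Phi x_i\|\le\|x_i\|\le\sqrt n$. Fubini's theorem provides a fixed design and coefficient vector with the stated properties. With $\epsilon=n^{-1/4}$ we have $n\epsilon^2=\sqrt n$, while the numerators in the growth conditions of GD are $O(\log^2n)$. Their lower bound on $\|\Phi x_i\|^2$ tends to zero. Their conditions therefore hold for large $n$, with $K=2$.
\end{proof}

\end{document}
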